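# A critical time for the stochastic maximum principle with an unknown stopping time in the cost functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic control problem with controlled diffusion and a general control domain. The terminal cost is charged at a stopping time that is only known to lie in a family $\mathcal T$, and the worst case is minimised. The coefficients may be random and satisfy standard smoothness and growth conditions in the state. To every family $\mathcal T$ of Brownian stopping times we attach a stopping time $\theta$, which does not depend on the coefficients. We prove that every optimal control satisfies Peng's maximum principle after $\theta$, with a randomised stopping time as multiplier. The time $\theta$ is sharp: inside every non-null progressive set before $\theta$, the principle fails for some problem with random coefficients. It follows that the principle holds for all problems in this class if and only if none of them has a duality gap. We compute $\theta$ for compact families, time windows, prescribed atomless laws and observation filtrations, and we treat expectation constraints imposed at all times in $\mathcal T$.

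**Keywords:** stochastic differential equations; stochastic maximum principle; stopping time; duality gap

**MSC2020:** 93E20; 60G40; 49K35

## 1 Introduction

Investment and production systems are often modelled by a controlled equation
$$
X^u(t)=x+\int_0^t b(r,X^u(r),u(r))\,dr+\int_0^t\sigma(r,X^u(r),u(r))\,dW(r).
$$
Yang [18] studied the cost functional
$$
E\Big[\int_0^T f(X^u(t),u(t))\,dt+\Psi(X^u(\tau))\Big],\tag{1.1}
$$
where the stopping time $\tau\le T$ is given and represents, for instance, the departure of an investor. After rounding $\tau$ to a grid, Yang obtained maximum principles for the rounded problem, with and without an expectation constraint.

A manager seldom knows the investor's rule. What is known may be a window containing $\tau$, the law of $\tau$, or the information on which the investor acts. This leads to the cost functional
$$
\sup_{\tau\in\mathcal T}E\Big[\int_0^T f(X^u(t),u(t))\,dt+\Psi(X^u(\tau))\Big],\tag{1.2}
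$$
and to constraints $E\Psi(X^u(\tau))\ge0$ for all $\tau\in\mathcal T$. We ask for which families $\mathcal T$, and at which times, the maximum principle remains true.

For a fixed terminal time and a general control domain, the maximum principle is due to Peng [12]; see also [19]. Terminal times determined by the control are studied in [5, 15]. For worst cases over a model parameter, Boltyanski and Poznyak [4] treat finite and compact parameter sets. Hu and Wang [8] and Hao, Wen and Xiong [7] combine convex variations with a minimax theorem. When $\mathcal T$ contains all stopping times, (1.2) is a game between a controller and a stopper. Dynamic programming and backward equations for such games and constraints are developed in [6, 13, 17], and a sufficient maximum principle is given in [9]. We know of no earlier necessary and sufficient condition on $\mathcal T$ for Peng's principle.

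The difficulty comes from the diffusion term. A spike variation of length $\varepsilon$ moves the state by order $\sqrt\varepsilon$. For a given $\tau$, this term cancels in expectation. A stopping time chosen after the control can be correlated with the perturbation, and then the cancellation is lost.

The answer depends on the first time $\theta$ at which the controller can extract from $W$ a random sign that no member of $\mathcal T$ can exploit. For the class of problems with random coefficients satisfying Assumptions 2.1 and 2.2, and for an arbitrary family $\mathcal T$, we prove the following.

* Peng's inequality holds after $\theta$. With the same multiplier, it holds on the whole interval for the control values that leave the diffusion unchanged (Theorem 3.1).
* Inside every non-null progressive set before $\theta$, the inequality fails for some problem, whichever multiplier is used (Theorem 3.2).
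* Peng's principle holds for all problems if and only if, in every problem, the unknown stopping time can be replaced by one given randomised stopping time without changing the value (Theorem 3.3). Thus the general validity of a pointwise necessary condition is equivalent to global duality for nonconvex problems.

For example, $\theta=0$ for a given stopping time, whereas $\theta=\tau_1$ for a window $\tau_0\le\tau\le\tau_1$ with $\tau_0<\tau_1$, however short the window is. For deterministic windows, the failure already occurs for a linear system with constant coefficients (Example 4.2).

Several tools come from elsewhere. The compactness of randomised stopping times is due to Baxter and Chacon [3]. A common multiplier is selected by a minimax argument, as in [8]. Mixing strategies through conditionally atomless information goes back to Aumann et al. [1]. The exhaustion step in Theorem 3.2 is Rosenthal's argument for sign-embeddings, from the theory of narrow operators [14]. Stopped martingales are used to construct signs in that theory in [10].

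Section 2 formulates the problem, defines $\theta$ and computes it. Section 3 proves the maximum principle and its sharpness. Section 4 treats constraints and gives two examples. Section 5 concludes.

## 2 The optimal control problem

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F_T,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)_{t\le T}$. We write $\nu=dt\otimes\mathbb P$ and $\|Y\|_r=(E\sup_t|Y(t)|^r)^{1/r}$. Throughout, we fix a nonempty family $\mathcal T$ of stopping times with values in $[0,T]$, and an integer $l\ge1$. The case $l=1$ contains (1.2), and larger $l$ is needed for constraints.

Let $U$ be a nonempty Borel subset of a Euclidean space, and let $\mathcal U$ be the set of progressive $U$-valued processes. The state takes values in $\mathbb R^m$ and solves
$$
dX^u(t)=b(t,X^u(t),u(t))\,dt+\sum_{k=1}^d\sigma^k(t,X^u(t),u(t))\,dW^k(t),\qquad X^u(0)=x.\tag{2.1}
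$$
We minimise
$$
J(u)=\max_{j\le l}\sup_{\tau\in\mathcal T}J_j(u,\tau),\qquad
J_j(u,\tau)=E\Big[\int_0^Tf_j(t,X^u(t),u(t))\,dt+\Psi_j(\tau,X^u(\tau))\Big].\tag{2.2}
$$
The coefficients may depend on $\omega$. They are measurable for the product of the progressive $\sigma$-field and the Borel $\sigma$-field in $(x,u)$.

**Assumption 2.1.** The functions $b,\sigma,f_j,\Psi_j$ are twice differentiable in $x$. Their second derivatives are bounded and Lipschitz in $x$. Their values and first derivatives at $x=0$ are bounded, and $b_x,\sigma_x$ are bounded. All bounds are uniform in $(t,\omega,u)$.

**Assumption 2.2.** The functions $\Psi_j,\Psi_{j,x},\Psi_{j,xx}$ are continuous in $t$.

By a *problem* we mean any choice of $m,x,U,b,\sigma,(f_j,\Psi_j)_{j\le l}$ satisfying these assumptions. The usual estimates for (2.1) give, for every $r\ge2$,
$$
\sup_u\|X^u\|_r<\infty,\qquad \sup_uE|X^u(t)-X^u(t')|^4\le C|t-t'|^2,\tag{2.3}
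$$
and
$$
\nu(u_n\ne v_n)\to0\quad\Longrightarrow\quad\max_j\sup_{\tau\in\mathcal T}|J_j(u_n,\tau)-J_j(v_n,\tau)|\to0.\tag{2.4}
$$

We next introduce the multipliers. Identify a pair $(j,\tau)$ with the point $(e_j,\,e_j1_{\{\tau\le t\}})$ of the Hilbert space $\mathbb R^l\times L^2(\nu;\mathbb R^l)$. Let $\mathcal M$ be the closed convex hull of these points for $j\le l$ and $\tau\in\mathcal T$. It is compact in the weak topology, which we use unless stated otherwise.

For $\mu=(\lambda,A)\in\mathcal M$, the vector $\lambda$ is a probability vector. We choose the version of $A^j$ that is adapted, right-continuous and nondecreasing, with $A^j(0-)=0$ and $A^j(T)=\lambda_j$. If $\lambda_j>0$, then $A^j/\lambda_j$ is a randomised stopping time. Define
$$
L_u(\mu)=\sum_{j=1}^lL^j_u(\mu),\qquad
L_u^j(\mu)=E\Big[\lambda_j\int_0^Tf_j(t,X^u,u)\,dt+\int_{[0,T]}\Psi_j(t,X^u(t))\,dA^j(t)\Big].
$$

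**Lemma 2.3.** *If $G$ is a continuous process with $\|G\|_1<\infty$, then $\mu\mapsto E\int_{[0,T]}G\,dA^j$ is affine and continuous on $\mathcal M$. In particular, $J(u)=\max_{\mathcal M}L_u$. The functions $L_u$, $u\in\mathcal U$, are equicontinuous for the norm topology.*

**Proof.** Truncate $G$ at $\pm n$ and interpolate linearly on the grid $iT/n$, obtaining $G_n$. Then
$$
E\int_{[0,T]}G_n\,dA^j=\lambda_jEG_n(T)-E\int_0^TG_n'(t)A^j(t)\,dt .
$$
This is a linear functional whose norm has a bound depending only on $n$ and $T$. It differs from $E\int G\,dA^j$ by at most $\|G-G_n\|_1$, which tends to zero. For $G=\Psi_j(\cdot,X^u(\cdot))$ the convergence is uniform in $u$, by (2.3), Kolmogorov's criterion and Assumptions 2.1 and 2.2. $\square$

**Definition 2.4.** Let $0\le t<T$. A *test at time $t$* is a process $Z(r)=F+G(r)$, where $F$ is an integrable random variable, and $G$ is continuous and adapted, vanishes on $[0,t]$, and satisfies $\|G\|_1<\infty$. A *sign on $B\in\mathcal F_t$* is an $\mathcal F_t$-measurable variable $s$ with $|s|=1_B$.

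The event $B$ is *concealed at time $t$* if, for any tests $Z^1,\dots,Z^l$ at time $t$ and any $\varepsilon>0$, there is a sign $s$ on $B$ such that
$$
E[sZ^j(\tau)]\le\varepsilon\qquad\text{for all }j\le l,\ \tau\in\mathcal T.\tag{2.5}
$$

**Lemma 2.5.** *There is an a.s. unique stopping time $\theta\le T$ such that, for each $t<T$, the event $\{\theta<t\}$ and its $\mathcal F_t$-measurable subsets are concealed at time $t$, and every event concealed at time $t$ is a.s. contained in $\{\theta\le t\}$.*

**Proof.** If $B$ is concealed and $B'\subset B$ belongs to $\mathcal F_t$, then $B'$ is concealed: apply the definition to the tests $1_{B'}Z^j$. A countable disjoint union of concealed events is concealed: add signs with errors $\varepsilon2^{-k}$. Hence there is a largest concealed event $C_t$, up to null sets.

A test at time $t'>t$ is also a test at time $t$, so $C_t\subset C_{t'}$ a.s. Therefore
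$$
\theta(\omega)=T\wedge\inf\{t\in\mathbb Q\cap[0,T):\omega\in C_t\}
$$
is a stopping time with $\{\theta<t\}\subset C_t\subset\{\theta\le t\}$ a.s. These inclusions determine $\theta$. $\square$

We call $\theta$ the *critical time*. It depends only on $\mathcal T$ and $l$. Below, $W^t$ denotes the path of $W$ on $[0,t]$.

**Proposition 2.6.** *The following statements hold for every $l$.*

*(a) If $\mathcal T$ is relatively compact for convergence in probability, then $\theta=0$. This covers finite families and families of deterministic times.*

*(b) If $\mathcal T=\{\tau:\tau_0\le\tau\le\tau_1\}$ for stopping times with $\tau_0<\tau_1\le T$ a.s., then $\theta=\tau_1$.*

*(c) If $\mathcal T$ consists of all stopping times with a given atomless law $\pi$ whose support contains $T$, then $\theta=T$.*

*(d) Let $\mathcal T$ consist of all $[0,T]$-valued stopping times of a filtration $\mathcal G_t\subset\mathcal F_t$. Then $B\in\mathcal F_t$ is concealed at time $t$ if and only if*
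$$
\mathbb P(B\cap\{W^t=Y\})=0\tag{2.6}
$$
*for every $r\in(t,T)$ and every $\mathcal G_r$-measurable random path $Y$.*

**Proof.** (a) Let $0<t<T$. Given the tests, the variables $Z^j(\tau)$ form a relatively compact subset of $L^1$. Take a finite $\varepsilon$-net $F_1,\dots,F_N$. Since $\mathcal F_t$ is atomless, Lyapunov's convexity theorem gives a sign $s$ on $\Omega$ with $E[sF_i]=0$ for all $i$. This implies (2.5).

(b) On $\{\tau_1<t\}$ the value $Z^j(\tau)$ does not depend on $\tau$. This event is therefore concealed, by Lyapunov's theorem again.

Now let $B\in\mathcal F_t$ be a non-null subset of $\{\tau_1>t\}$. Put $\rho=\tau_0\vee t$ and take all tests equal to $Z(r)=(r-\rho)^+-(\tau_1-\rho)/2$. Given a sign $s$ on $B$, let $\tau=\rho$ on $\{s=-1\}$ and $\tau=\tau_1$ elsewhere. Then $\tau\in\mathcal T$ and
$$
E[sZ(\tau)]=\tfrac12E[1_B(\tau_1-\rho)]>0 .
$$
The right side does not depend on $s$, so $B$ is not concealed.

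(c) We use the following operation. If $\tau\in\mathcal T$ and $r>0$, the values of $\tau$ on $\{\tau>r\}$ can be reassigned in any $\mathcal F_r$-measurable way that preserves their law. The result lies in $\mathcal T$.

Let $0<t<T$, let $B\in\mathcal F_t$ be non-null, and take $\tau_0\in\mathcal T$. Choose $r\in(0,t)$ with $\mathbb P(\tau_0\le r)<\mathbb P(B)$. Split $\{\tau_0>r\}$ into finitely many $\mathcal F_r$-sets of probability at most $\pi((t,T])$. One of them meets $B$ in a non-null set. After a reassignment, we may thus assume that $B\cap\{\tau_0>t\}$ is non-null.

Choose $t<r_1<r_2<T$ with $\pi((t,r_1])>0$ and $\pi([r_2,T])>0$. Choose a non-null $\mathcal F_t$-set $B'\subset B\cap\{\tau_0>t\}$ whose probability is smaller than both numbers. Let $Z$ be deterministic and continuous, equal to $-1$ on $[0,r_1]$ and to $1$ on $[r_2,T]$. For any sign $s$ on $B'$, a reassignment on $\{\tau_0>t\}$ produces $\tau\in\mathcal T$ with $Z(\tau)=s$ on $B'$. Then $E[sZ(\tau)]=\mathbb P(B')$, so neither $B'$ nor $B$ is concealed.

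(d) Suppose that $B'=B\cap\{W^t=Y\}\in\mathcal F_r$ is non-null. Take the test
$$
Z(v)=1_{B'}\big((v-r)^+-(T-r)/2\big).
$$
Write a sign on $B$ as $s=g(W^t)$ with $g$ Borel. Put $\tau=T$ if $g(Y)=1$, and $\tau=r$ otherwise. Then $\tau\in\mathcal T$ and $E[sZ(\tau)]=\mathbb P(B')(T-r)/2$. Hence $B$ is not concealed.

Conversely, assume (2.6). In the norm $\|\cdot\|_1$, the tests can be approximated by finite sums $\sum_i\varphi_i(\cdot)F_i$. Here the $F_i$ are bounded random variables, and the $\varphi_i$ are deterministic, continuous, and constant on $[r,T]$ for some $r\in(t,T)$. As $\varphi_i(\tau)$ is $\mathcal G_r$-measurable, it suffices to make all $E[sF_i|\mathcal G_r]$ small in $L^2$.

Let $\kappa(\omega,\cdot)$ be a regular version of $\mathbb P(B\cap\{W^t\in\cdot\}|\mathcal G_r)$. It is a.s. atomless, since a measurably selected atom $Y$ would contradict (2.6). Take refining countable Borel partitions $\Pi_n$ of the path space, with diameters tending to zero. Put
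$$
s=1_B\sum_{C\in\Pi_n}\epsilon_C1_{\{W^t\in C\}},\qquad\epsilon_C\in\{-1,1\}.
$$
Averaged over independent fair choices of the $\epsilon_C$, the quantity $\sum_iE|E[sF_i|\mathcal G_r]|^2$ is at most
$$
\sum_i\|F_i\|_{L^\infty}^2\;E\sum_{C\in\Pi_n}\kappa(C)^2 .
$$
This tends to zero because $\kappa\otimes\kappa$ does not charge the diagonal. Some deterministic choice of the $\epsilon_C$ gives the required sign. $\square$

**Remark 2.7.** Condition (2.6) says that, before $T$, the observer cannot guess the past $W^t$ exactly. If the observer sees all but one component of $W$, then $\theta=0$. If the observer sees all of $W$ with a delay $h\in[0,T)$, then $\theta=T-h$.

## 3 Stochastic maximum principle

Let $\bar u\in\mathcal U$, $\bar X=X^{\bar u}$ and $\mu=(\lambda,A)\in\mathcal M$. Define the Hamiltonian
$$
H(t,x,u,p,q)=b(t,x,u)^{\rm T}p+\sum_k\sigma^k(t,x,u)^{\rm T}q^k-\sum_j\lambda_jf_j(t,x,u).
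$$
Derivatives written without arguments are evaluated along $(\bar X,\bar u,p,q)$. The first-order adjoint equation is
$$
p(t)=\int_t^TH_x\,dr-\sum_j\int_{(t,T]}\Psi_{j,x}\,dA^j-\sum_k\int_t^Tq^k\,dW^k,\tag{3.1}
$$
and the second-order adjoint equation is
$$
\begin{aligned}
P(t)={}&\int_t^T\Big\{b_x^{\rm T}P+Pb_x+\sum_k\big[(\sigma_x^k)^{\rm T}P\sigma_x^k+(\sigma^k_x)^{\rm T}Q^k+Q^k\sigma_x^k\big]+H_{xx}\Big\}dr\\
&-\sum_j\int_{(t,T]}\Psi_{j,xx}\,dA^j-\sum_k\int_t^TQ^k\,dW^k.
\end{aligned}\tag{3.2}
$$
Subtracting $\sum_j\int_{(0,t]}\Psi_{j,x}\,dA^j$ from $p(t)$ turns (3.1) into a Lipschitz backward equation with square-integrable data. The same device applies to (3.2). By [11], both equations have unique solutions with $\|p\|_2+\|P\|_2<\infty$ and $q,Q\in L^2(\nu)$.

For a coefficient $\phi$, put $\delta\phi(t,u)=\phi(t,\bar X(t),u)-\phi(t,\bar X(t),\bar u(t))$. We define $\delta H$ in the same way, at $(p(t),q(t))$. Peng's inequality is
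$$
H(t,\bar X,\bar u,p,q)-H(t,\bar X,u,p,q)\ \ge\ \frac12\sum_k\delta\sigma^k(t,u)^{\rm T}P(t)\,\delta\sigma^k(t,u).\tag{3.3}
$$

The main results are the next three theorems.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\bar u$ minimise (2.2). Then there is $\mu\in\mathcal M$ with the following properties.*

*(i) $L_{\bar u}(\mu)=J(\bar u)$.*

*(ii) $L_{\bar u}(\mu)\le L_v(\mu)$ for every $v\in\mathcal U$ that equals $\bar u$ a.e. on $\{t\le\theta\}$.*

*(iii) For a.e. $(t,\omega)$ with $t>\theta(\omega)$, inequality (3.3) holds for all $u\in U$.*

*(iv) For a.e. $(t,\omega)$, inequality (3.3) holds for all $u\in U$ with $\delta\sigma(t,u)=0$.*

**Theorem 3.2.** *Let $D_0\subset\{t<\theta\}$ be progressive, with $\nu(D_0)>0$. Then there are a progressive set $D\subset D_0$ with $\nu(D)>0$ and a constant $c>0$ with the following property. For each $a\in(0,1]$ there is a problem with random coefficients, with $m=1$ and $U=\{-a,0,a\}$, and with bounds in Assumption 2.1 independent of $a$, such that:*

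*(i) $\bar u=0$ is the unique optimal control, and the solution of (3.2) is $P=0$ for every $\mu\in\mathcal M$;*

*(ii) at each point of $D$, any values $p,q,P$ that satisfy (3.3) for all $u\in U$ have $P\le-c/a$.*

*In particular, (3.3) fails a.e. on $D$ for every multiplier.*

Since $a$ is arbitrary, the inequality cannot be repaired by any other process $P$ whose $L^1(\nu)$ norm is controlled by the bounds on the coefficients.

**Theorem 3.3.** *The following are equivalent. In (b)–(d), "every problem" includes problems with random coefficients.*

*(a) $\theta=0$ a.s.*

*(b) In every problem, every optimal control $\bar u$ admits $\mu\in\mathcal M$ such that $L_{\bar u}(\mu)=J(\bar u)$ and, a.e., (3.3) holds for all $u\in U$.*

*(c) In every problem, $\inf_uJ(u)=\max_{\mu\in\mathcal M}\inf_uL_u(\mu)$.*

*(d) In every problem, $\inf_uJ(u)$ is the supremum of the optimal values obtained by replacing $\mathcal T$ with its finite subfamilies.*

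We use two classical results. The first is a case of Sion's theorem [16]: if $\mathcal D$ is a nonempty convex set of continuous affine functions on $\mathcal M$, and $\mathcal M_0\subset\mathcal M$ is nonempty, compact and convex, then
$$
\inf_{g\in\mathcal D}\max_{\mathcal M_0}g=\max_{\mathcal M_0}\inf_{g\in\mathcal D}g.\tag{3.4}
$$
The second is the measurable selection theorem. If a subset of $([0,T]\times\Omega)\times U$ is progressive $\otimes$ Borel, its projection is measurable for the $\nu$-completion, and it has a progressive selection defined a.e. on that projection.

For progressive $\beta,\gamma$ whose $L^2(dt)$ norms have all moments, let $y=y[\beta,\gamma]$ solve
$$
dy=(b_xy+\beta)\,dt+\sum_k(\sigma_x^ky+\gamma^k)\,dW^k,\qquad y(0)=0.
$$
Since $y$ is continuous and $p(T)=0$, Itô's formula for $p^{\rm T}y$ gives
$$
\sum_jE\Big[\lambda_j\int_0^Tf_{j,x}^{\rm T}y\,dt+\int\Psi_{j,x}^{\rm T}y\,dA^j\Big]=-E\int_0^T\Big(p^{\rm T}\beta+\sum_k(q^k)^{\rm T}\gamma^k\Big)dt.\tag{3.5}
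$$

The proofs need three lemmas. The first is Peng's argument [12] for a given multiplier.

**Lemma 3.4.** *Let $\mu\in\mathcal M$ and let $\rho$ be a stopping time. Suppose that $\bar u$ minimises $L_v(\mu)$ among the controls that equal $\bar u$ a.e. on $\{t\le\rho\}$. Then, a.e. on $\{t>\rho\}$, (3.3) holds for all $u\in U$.*

**Proof.** Let $v$ be such a control and let $I=[t,t+\varepsilon]$. Put $u^\varepsilon=v$ on $I$ and $u^\varepsilon=\bar u$ elsewhere. With all increments $\delta\phi$ taken at $v$, let
$$
y=y[0,1_I\delta\sigma],\qquad z=y\big[1_I\delta b+\tfrac12b_{xx}(y,y),\ 1_I\delta\sigma_x\,y+\tfrac12\sigma_{xx}(y,y)\big].
$$
For all $r\ge2$, we have $\|y\|_r=O(\varepsilon^{1/2})$ and $\|z\|_r=O(\varepsilon)$. By Taylor's formula, $\bar X+y+z$ solves the integral equation for $X^{u^\varepsilon}$ up to a remainder of $\|\cdot\|_r$-norm $O(\varepsilon^{3/2})$. The Burkholder and Gronwall inequalities then give $\|X^{u^\varepsilon}-\bar X-y-z\|_r=O(\varepsilon^{3/2})$.

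Expanding the cost and applying (3.5) to $y+z$, we obtain
$$
L_{u^\varepsilon}(\mu)-L_{\bar u}(\mu)=-E\int_I\delta H\,dr+\frac12R+o(\varepsilon),
$$
where
$$
R=\sum_jE\int y^{\rm T}\Psi_{j,xx}y\,dA^j-E\int_0^Ty^{\rm T}H_{xx}y\,dr.
$$
Here we used
$$
E\int_I|q||y|\,dr\le\Big(E\int_I|q|^2dr\Big)^{1/2}\varepsilon^{1/2}\|y\|_2=o(\varepsilon).
$$
Itô's formula for $y^{\rm T}Py$ gives
$$
R=-\sum_kE\int_I\big[(\delta\sigma^k)^{\rm T}P\,\delta\sigma^k+2(\delta\sigma^k)^{\rm T}(P\sigma_x^k+Q^k)y\big]dr.
$$
The terms containing $y$ are $o(\varepsilon)$ by the same estimate.

Put $\Delta(t,u)=\delta H+\frac12\sum_k(\delta\sigma^k)^{\rm T}P\delta\sigma^k$. Minimality yields $E\int_I\Delta(r,v(r))\,dr\le o(\varepsilon)$. Hence $E\Delta(t,v(t))\le0$ for a.e. $t$. Finally, choose $v$ by measurable selection so that $\Delta(t,v(t))>0$ at a.e. point of $\{t>\rho\}$ where this is possible, and $v=\bar u$ elsewhere. The set of such points must be null. $\square$

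The second lemma shows that the problem is convex after the critical time. For $u\in\mathcal U$, let $\mathcal K(u)$ be the set of continuous affine functions $g$ on $\mathcal M$ with the following property: for each $\varepsilon>0$ there is a control $v$, equal to $u$ a.e. on $\{t\le\theta\}$, such that $L_v\le g+\varepsilon$ on $\mathcal M$. Every $g\in\mathcal K(u)$ satisfies
$$
\max_{\mathcal M}g\ge\inf_{\mathcal U}J.\tag{3.6}
$$

**Lemma 3.5.** *The set $\mathcal K(u)$ is convex.*

**Proof.** The set is closed under uniform convergence. It therefore suffices to prove that $\frac12(L_v+L_{v'})\in\mathcal K(u)$ when $v$ and $v'$ equal $u$ on $\{t\le\theta\}$.

We round $\theta$ as in [18]. Let $t_i=iT/n$ and $B_i=\{t_{i-1}\le\theta<t_i\}$ for $1\le i<n$. Put $\theta^n=t_i$ on $B_i$, and $\theta^n=T$ elsewhere. By (2.4), replacing $v$ and $v'$ by $u$ on $\{t\le\theta^n\}$ changes $L_v$ and $L_{v'}$ by a uniformly small amount when $n$ is large. We may thus assume that $v=v'=u$ on that set.

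Then $X^v=X^{v'}$ up to $\theta^n$, so
$$
Z^{j,i}(r)=1_{B_i}\Big\{\int_0^T\big[f_j(t,X^v,v)-f_j(t,X^{v'},v')\big]dt+\Psi_j(r,X^v(r))-\Psi_j(r,X^{v'}(r))\Big\}
$$
is a test at time $t_i$. By Lemma 2.5, there is an $\mathcal F_{t_i}$-measurable sign $s_i$ on $B_i$ with $E[s_iZ^{j,i}(\tau)]\le\varepsilon/n$ for all $j$ and $\tau$.

Let $w=v'$ on $\bigcup_i\{s_i=-1\}$ and $w=v$ elsewhere. This event belongs to $\mathcal F_{\theta^n}$, so $w$ is progressive. By pathwise uniqueness, $X^w$ equals $X^{v'}$ on the event and $X^v$ off it. Consequently,
$$
J_j(w,\tau)-\tfrac12\big[J_j(v,\tau)+J_j(v',\tau)\big]=\tfrac12\sum_iE[s_iZ^{j,i}(\tau)]\le\varepsilon.
$$
By Lemma 2.3, this inequality extends from the points $(j,\tau)$ to all of $\mathcal M$. $\square$

Call $w\in\mathcal U$ *diffusion-preserving* if $\delta\sigma(t,w(t))=0$ a.e. For such $w$, let $y^w=y[\delta b(\cdot,w),0]$ and
$$
g_w(\mu)=\sum_jE\Big[\lambda_j\int_0^T\big(f_{j,x}^{\rm T}y^w+\delta f_j(t,w)\big)dt+\int\Psi_{j,x}^{\rm T}y^w\,dA^j\Big].
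$$
This function is affine and continuous on $\mathcal M$. By (3.5),
$$
g_w(\mu)=-E\int_0^T\delta H(t,w(t))\,dt.\tag{3.7}
$$

**Lemma 3.6.** *Let $w_1,\dots,w_N$ be diffusion-preserving, and let $\beta_k\ge0$ with $\sum_k\beta_k\le1$. There are controls $u^\varepsilon$ with $\nu(u^\varepsilon\ne\bar u)\le\varepsilon T$ such that, uniformly on $\mathcal M$,*
$$
L_{u^\varepsilon}=L_{\bar u}+\varepsilon\sum_k\beta_kg_{w_k}+o(\varepsilon).
$$

**Proof.** Divide $[0,T]$ into $n$ equal cells. In each cell choose disjoint intervals of relative lengths $\varepsilon\beta_1,\dots,\varepsilon\beta_N$. Let $I_k$ be the union of the $k$-th intervals, and let $I=\bigcup_kI_k$. As $n\to\infty$, the function $1_{I_k}$ tends to $\varepsilon\beta_k$ weakly$^*$ in $L^\infty(0,T)$. By dominated convergence, we can choose $n=n(\varepsilon)$ so that
$$
\Big\|\int_0^\cdot(1_{I_k}-\varepsilon\beta_k)\,\delta\phi(t,w_k(t))\,dt\Big\|_4\le\varepsilon^2,\qquad\phi=b,f_1,\dots,f_l.\tag{3.8}
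$$

Put $u^\varepsilon=w_k$ on $I_k$ and $u^\varepsilon=\bar u$ off $I$. The difference $\xi=X^{u^\varepsilon}-\bar X$ satisfies
$$
d\xi=\Big[b(t,\bar X+\xi,u^\varepsilon)-b(t,\bar X,u^\varepsilon)+\sum_k1_{I_k}\delta b(t,w_k)\Big]dt+\big[\sigma(t,\bar X+\xi,u^\varepsilon)-\sigma(t,\bar X,u^\varepsilon)\big]dW.
$$
By (3.8) and Gronwall's inequality, $\|\xi\|_4=O(\varepsilon)$. For $\phi=b,\sigma,f_j$,
$$
|\phi(t,\bar X+\xi,u^\varepsilon)-\phi(t,\bar X,u^\varepsilon)-\phi_x\xi|\le C\big(|\xi|^2+1_I(1+|\bar X|)|\xi|\big),
$$
and the right side is $O(\varepsilon^{3/2})$ in $L^2(\nu)$. Hence $\|\xi-\varepsilon\sum_k\beta_ky^{w_k}\|_2=O(\varepsilon^{3/2})$.

Insert this into the costs and use (3.8) for $f_j$. The errors are uniform in $\mu$, because the state estimates hold for the supremum over time and $\sum_jA^j(T)=1$. $\square$

**Proof of Theorem 3.1.** Let $\mathcal D$ be the convex hull of the functions $L_v-L_{\bar u}$, with $v=\bar u$ a.e. on $\{t\le\theta\}$, and of the functions $g_w$, with $w$ diffusion-preserving. Take an element
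$$
g=\sum_i\alpha_i(L_{v_i}-L_{\bar u})+\sum_k\beta_kg_{w_k}
$$
of $\mathcal D$, and let $u^\varepsilon$ be given by Lemma 3.6. Let $v_i^\varepsilon$ equal $u^\varepsilon$ up to $\theta$ and $v_i$ afterwards. By (2.4), $L_{v_i^\varepsilon}\to L_{v_i}$ uniformly. Therefore
$$
\Big(1-\varepsilon\sum_i\alpha_i\Big)L_{u^\varepsilon}+\varepsilon\sum_i\alpha_iL_{v_i^\varepsilon}=L_{\bar u}+\varepsilon g+o(\varepsilon)
$$
uniformly on $\mathcal M$. The left side belongs to $\mathcal K(u^\varepsilon)$ by Lemma 3.5. By (3.6), there are $\mu_\varepsilon\in\mathcal M$ with
$$
L_{\bar u}(\mu_\varepsilon)+\varepsilon g(\mu_\varepsilon)\ge J(\bar u)-o(\varepsilon).
$$

Since $L_{\bar u}\le J(\bar u)$ and $g$ is bounded, it follows that $L_{\bar u}(\mu_\varepsilon)\to J(\bar u)$ and $\liminf g(\mu_\varepsilon)\ge0$. A cluster point lies in the compact convex set $\mathcal M_0=\{L_{\bar u}=J(\bar u)\}$. Thus $\max_{\mathcal M_0}g\ge0$ for every $g\in\mathcal D$.

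By (3.4), a single $\mu\in\mathcal M_0$ satisfies $g(\mu)\ge0$ for all $g\in\mathcal D$. This proves (i) and (ii), and Lemma 3.4 gives (iii). By (3.7), $E\int_0^T\delta H(t,w)\,dt\le0$ for every diffusion-preserving $w$. Measurable selection from $\{\delta\sigma=0,\ \delta H>0\}$ then gives (iv). $\square$

**Proof of Theorem 3.2.** *Step 1: tests that detect every sign.* Since $D_0\subset\{t<\theta\}$ is non-null, there are $t\in(0,T)$ and $\eta>0$ such that
$$
B=\Big\{\theta>t,\ \int_0^t1_{D_0}\,dr\ge\eta\Big\}\in\mathcal F_t
$$
is non-null. By Lemma 2.5, $B$ is not concealed at time $t$. Hence there are tests $Z^j=F^j+G^j$ and $\varepsilon_0>0$ with
$$
\max_j\sup_{\tau\in\mathcal T}E[sZ^j(\tau)]\ge\varepsilon_0\qquad\text{for every sign }s\text{ on }B.\tag{3.9}
$$
Multiply the tests by $1_B$, truncate them and rescale them, decreasing $\varepsilon_0$ if necessary. We may then assume that $F^j$ and $G^j$ are bounded and vanish off $B$, and that $|Z^j|\le1$.

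For real progressive $u\in L^2(\nu)$, define
$$
N(u)=\max_j\sup_{\tau\in\mathcal T}E\Big[Z^j(\tau)\int_0^tu\,dW^1\Big].
$$
The functional $N$ is sublinear and continuous. Choose $h>0$ with $2h^2/\eta\le\varepsilon_0/3$, and put $c=\varepsilon_0h/(3T)$ and $D_1=D_0\cap([0,t]\times\Omega)$.

We claim that some non-null progressive set $D\subset D_1$ satisfies
$$
N(u)\ge c\,E\int_0^t|u|\,dr\quad\text{for all progressive }\{-1,0,1\}\text{-valued }u\text{ vanishing off }D.\tag{3.10}
$$
In Steps 2 and 3 we suppose that no such set exists, and contradict (3.9).

*Step 2: exhaustion.* Let $D'\subset D_1$ be progressive. Take a maximal family of progressive $\{-1,0,1\}$-valued processes $u_k$, with disjoint non-null supports in $D'$, such that $N(u_k)<c\,\nu(u_k\ne0)$. The family is countable. The part of $D'$ outside the supports satisfies (3.10) by maximality, so it is null. By sublinearity and continuity, $u=\sum_ku_k$ satisfies
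$$
|u|=1_{D'}\ \text{ a.e.},\qquad N(u)\le c\,\nu(D').\tag{3.11}
$$

*Step 3: construction of a sign.* Let $t_i=it/n$. We construct $u$ and $M(r)=\int_0^ru\,dW^1$ one interval at a time. On $(t_i,t_{i+1}]$, let $u$ be given by (3.11) for
$$
D'=D_1\cap\big((t_i,t_{i+1}]\times\{|M(t_i)|<h\}\big).
$$
Then $|u|\le1$ and $N(u)\le cT$. The martingale $M$ is constant after the first grid time at which $|M|\ge h$.

Put $\zeta_n=\max_i|M(t_{i+1})-M(t_i)|$. We have $|M(t)|\le h+\zeta_n$, and Burkholder's inequality gives $E\zeta_n^4\le C/n$. On $B\cap\{|M(t)|<h\}$ the martingale has never been frozen, so $\int_0^tu^2dr\ge\eta$ there. It follows that
$$
\eta\,\mathbb P(B\cap\{|M(t)|<h\})\le EM(t)^2\le2h^2+2E\zeta_n^2.
$$

Let $s=1_B\operatorname{sgn}M(t)$, with $\operatorname{sgn}0=1$. On $B$, the difference $|s-M(t)/h|$ is at most $1$ if $|M(t)|<h$, and at most $\zeta_n/h$ otherwise. Therefore (3.9) gives
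$$
\varepsilon_0\le\frac{N(u)}h+E\big[1_B|s-M(t)/h|\big]\le\frac{cT}h+\frac{2h^2+2E\zeta_n^2}{\eta}+\frac{E\zeta_n}h.
$$
As $n\to\infty$, the right side has a limit of at most $2\varepsilon_0/3$. This contradiction proves (3.10).

*Step 4: the problem.* Let $U=\{-a,0,a\}$, and let $dX=1_Du\,dW^1$ with $X(0)=0$. Define
$$
\Psi_j(r,x)=G^j(r)x,\qquad
f_j(r,x,u)=\frac{1_{\{r>t\}}}{T-t}E[F^j|\mathcal F_r]\,x+\Big(1_{D^c}-\frac c21_D\Big)|u|.
$$
Assumptions 2.1 and 2.2 hold with bounds independent of $a$. The state is constant after $t$, and $G^j$ vanishes up to $t$. Hence, by (3.10) applied to $1_Du/a$,
$$
J(u)=N(1_Du)+E\int_0^T\Big(1_{D^c}-\frac c21_D\Big)|u|\,dr\ \ge\ E\int_0^T\Big(1_{D^c}+\frac c21_D\Big)|u|\,dr.
$$
Thus $\bar u=0$ is the unique optimal control. All second derivatives in $x$ vanish, so $P=0$ for every multiplier.

On $D$, inequality (3.3) reads
$$
-q^1u-\frac c2|u|\ge\frac12Pu^2.
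$$
Adding the cases $u=a$ and $u=-a$ gives $P\le-c/a$. $\square$

**Proof of Theorem 3.3.** If $\theta=0$, the convex set $\mathcal K(u)$ contains every $L_v$. By its definition and (3.6),
$$
\inf_{g\in\mathcal K(u)}\max_{\mathcal M}g=\inf J,\qquad\inf_{g\in\mathcal K(u)}g(\mu)=\inf_vL_v(\mu).
$$
Hence (3.4) gives (c).

Assume (c). Let $\mu$ attain the maximum, and let $\bar u$ be optimal. Then
$$
J(\bar u)=\inf_vL_v(\mu)\le L_{\bar u}(\mu)\le J(\bar u).
$$
Lemma 3.4 with $\rho=0$ gives (b). Theorem 3.2 shows that (b) implies (a).

It remains to compare (c) and (d). A finite subfamily has critical time zero by Proposition 2.6(a). Its optimal value is therefore the maximum of $\inf_uL_u$ over its own multiplier set. The union of these sets is norm dense in $\mathcal M$, and $\inf_uL_u$ is norm continuous by Lemma 2.3. Thus the supremum in (d) always equals the maximum in (c). $\square$

## 4 Maximum principle under constraints

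Let $l\ge2$. We now minimise $\sup_{\tau\in\mathcal T}J_1(u,\tau)$ subject to
$$
J_j(u,\tau)\le0\qquad\text{for all }\tau\in\mathcal T,\quad j=2,\dots,l.\tag{4.1}
$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\bar u$ be optimal under (4.1), with value $V$. Then there is $\mu=(\lambda,A)\in\mathcal M$ that satisfies (ii)–(iv) of Theorem 3.1 and*
$$
L^1_{\bar u}(\mu)=\lambda_1V,\qquad L^j_{\bar u}(\mu)=0\quad(j\ge2).\tag{4.2}
$$
*If some control $v$, equal to $\bar u$ a.e. on $\{t\le\theta\}$, satisfies $\sup_\tau J_j(v,\tau)<0$ for all $j\ge2$, then $\lambda_1>0$.*

**Proof.** Replace $\Psi_1$ by $\Psi_1-V$, which does not change the adjoint equations. Then $J(\bar u)=0$. A control with $J(u)<0$ would satisfy (4.1) and have a smaller cost. So $\bar u$ minimises $J$, and Theorem 3.1 applies.

The inequality $L^j_u(\mu)\le\lambda_j\sup_\tau J_j(u,\tau)$ holds at the points generating $\mathcal M$, and hence on $\mathcal M$. The numbers $L_{\bar u}^j(\mu)$ are thus nonpositive and have sum zero, which proves (4.2). If $\lambda_1=0$, the same inequality gives $L_v(\mu)<0=L_{\bar u}(\mu)$, contrary to (ii). $\square$

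For $\mathcal T=\{\tau\}$ we have $\theta=0$. Under our assumptions, Theorems 3.1 and 4.1 then treat the problems of [18] without rounding $\tau$.

The first example shows that uncertainty about $\tau$ can destroy Peng's principle even for coefficients of the type considered in [18].

**Example 4.2.** Let $T=d=l=1$ and $0\le t_0<1$. Let $\mathcal T$ consist of all stopping times with values in $[t_0,1]$, so that $\theta=1$. Take $U=\{-1,1\}$ and
$$
dX_1=u\,dW,\qquad dX_2=X_1\,dt,\qquad X(0)=0,
$$
$$
J(u)=\sup_{\tau\in\mathcal T}E\Big[\kappa\int_0^1(1-u)\,dt+X_2(\tau)\Big].
$$
Put $V=\sup_{\tau\in\mathcal T}E\int_0^\tau W\,dt$. For $r\in(t_0,1)$, stopping at $r$ if $W(r)\le0$ and at $1$ otherwise shows that $V\ge(1-r)EW(r)^+>0$. Choose $0<\kappa<V$.

For every control, $X_1$ is a Brownian motion. Using only the stopping times of its own filtration, we get
$$
J(u)\ge V+\kappa E\int_0^1(1-u)\,dt.
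$$
Thus $\bar u=1$ is the unique optimal control, and $J(\bar u)=V$.

Let $\mu$ satisfy $L_{\bar u}(\mu)=V$. Since $\bar X=y[0,(1,0)^{\rm T}]$, identity (3.5) gives $V=-E\int_0^1q_1\,dt$. Here $P=0$, so (3.3) at $u=-1$ reads $q_1\ge-\kappa$. If this held a.e., we would have $V\le\kappa$. Hence Peng's principle fails, however close $t_0$ is to $1$.

The second example is a version of the production planning problem in [18], with the stock constraint imposed at every stopping time.

**Example 4.3.** Let $T=d=1$ and $U=[0,2]$. The excess demand is $X_1=W$, and the stock is $X_2(t)=\int_0^t(u-W)\,dr$. We minimise $\frac12E\int_0^1u^2dt$ subject to $EX_2(\tau)\ge0$ for all stopping times $\tau\le1$.

The solution uses the Gittins index representation; compare [2]. Define
$$
c_*=\sup_{\tau\le1,\ E\tau>0}\frac{E\int_0^\tau W\,dt}{E\tau},\qquad\gamma(t)=W(t)+c_*\sqrt{1-t}.
$$
We have $0<c_*\le1$, because $E\int_0^\tau W\,dt=E[\tau W(\tau)]\le E\tau$. We claim that the optimal control is
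$$
\bar u(t)=\Big(\min_{r\le t}\gamma(r)\Big)^+.
$$

For a stopping time $\rho$ and $k\ge0$, let $V_\rho(k)=\sup_{\tau\ge\rho}E\int_\rho^\tau(W-k)\,dt$. By Brownian scaling and the Snell envelope theorem, the supremum is attained at
$$
\tau_{\rho,k}=1\wedge\inf\{t\ge\rho:\gamma(t)\le k\}.
$$
The function $V_\rho$ is convex, tends to zero at infinity, and has derivative $-E(\tau_{\rho,k}-\rho)$ a.e. Integration in $k$ gives
$$
V_\rho(k)=E\int_\rho^1\Big(\min_{\rho\le r\le t}\gamma(r)-k\Big)^+dt.\tag{4.3}
$$
Consequently,
$$
E\int_0^1\bar u\,dt=V_0(0)\ge E\int_0^\rho W\,dt+V_\rho(0)\ge E\int_0^\rho W\,dt+E\int_\rho^1\bar u\,dt,
$$
so $\bar u$ is feasible. Taking $\rho=0$ in (4.3) shows that the constraint is an equality at each $\tau_k=\tau_{0,k}$. For any feasible $u$, therefore,
$$
\frac12E\int_0^1(u^2-\bar u^2)\,dt\ge E\int_0^1\bar u(u-\bar u)\,dt=\int_0^{c_*}E\int_0^{\tau_k}(u-\bar u)\,dt\,dk\ge0.
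$$
This proves the claim.

In the notation of Theorem 4.1, $f_1=u^2/2$, $\Psi_2=-x_2$ and $\Psi_1=f_2=0$. We may take
$$
\lambda_1=\frac1{1+c_*},\qquad A^1(t)=\lambda_11_{\{t=1\}},\qquad A^2(t)=\lambda_1\int_0^{c_*}1_{\{\tau_k\le t\}}\,dk.
$$
Then $p_2(t)=\lambda_1\bar u(t)$ for $t<1$, and $\bar u(t)$ maximises $p_2u-\lambda_1u^2/2$, as (iv) requires. The multiplier mixes a continuum of binding stopping times.

## 5 Conclusion

For an arbitrary family of Brownian stopping times, and under Assumptions 2.1 and 2.2, we have determined where Peng's maximum principle is valid for the worst-case cost. After the critical time, the controller can mix strategies without being exploited, and an optimal control also solves a problem with given randomised stopping times. Before the critical time, the inequality remains valid for variations that preserve the diffusion, and it fails in general for the others.

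The sharpness theorem for a general family uses random coefficients. Example 4.2 gives a failure with constant coefficients, but we have not determined the exact range of the principle within the smaller class of deterministic coefficients. We also leave open whether the critical time can depend on $l$; it does not for the families in Proposition 2.6.
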